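\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\allowdisplaybreaks

\title{Regularized extragradient methods for bilevel optimization:\\
last-iterate rates beyond the inner--outer trade-off}
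\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of a convex function over the zeros of a monotone operator in a real Hilbert space. Bo\c t, Chenchene and Hulett proved that the extragradient method with a regularization parameter of order $k^{-\delta}$ converges weakly to a solution if $\delta\le 1/2$ and an Attouch--Czarnecki condition holds. Their later accelerated method has inner and outer rates $\cO(k^{-\delta})$ and $\cO(k^{-(1-\delta)})$. We extend the first result to all $\delta\in(0,1]$ under a strictly weaker hypothesis. This hypothesis follows from a H\"older error bound of exponent $\theta$ when $\delta>1/(1+\theta)$, and for $\theta\le1$ this threshold is exact. On piecewise linear-quadratic problems, the unmodified method has last-iterate rates $\cO(k^{-\delta})$ and $\cO(k^{-\delta}\ln k)$ for every $\delta\in(1/2,1)$. Under the weaker hypothesis, an anchored variant converges strongly with inner residual $o(1/k)$. Under an error bound or sharpness, it attains the rates $o(k^{-(2-\delta)})$ and $o(k^{-(1-\delta)})$ at the same point.
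\end{abstract}

\section{Introduction}
The subject of this paper is the bilevel problem
\begin{equation}\label{eq:P}
\begin{aligned}
&\text{minimize} && H(x):=h(x)+\hat h(x)\\
&\text{subject to} && 0\in M(x):=V(x)+\partial\hat f(x),
\end{aligned}
\end{equation}
posed in a real Hilbert space $\cH$. The operator $V$ is monotone and Lipschitz continuous, $h$ is convex and smooth, and $\hat f,\hat h$ are convex and possibly nonsmooth. We write $S:=\zer M$ and $d_S:=\dist(\cdot,S)$, and denote by $S^*$ and $H^*$ the solution set and the optimal value of \eqref{eq:P}. For $z\in\dom\hat f$ we use the inner gap
\[
F_z(x):=\ip{x-z}{V(x)}+\hat f(x)-\hat f(z).
\]

Diagonal methods, studied by Cabot \cite{Cabot} and Solodov \cite{Solodov} among others, take one step per iteration on the operator
\[
T_k:=M+\eps_k\partial H,\qquad \eps_k:=\frac{c}{(k+a)^\delta},\qquad c,a,\delta>0 .
\]
Their convergence is usually derived from a summability condition that originates with Attouch and Czarnecki \cite{AC}; see also \cite{ACC,BCCH25}. For \eqref{eq:P} it takes the form
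\begin{equation}\label{eq:AC}
\sum_{k}\ \sup_{x\in\cH}\bigl\{\eps_k\ip{p}{x-x^*}-F_{x^*}(x)\bigr\}<+\infty
\qquad\forall x^*\in S^*,\ \forall p\in N_S(x^*).
\end{equation}

Our starting point is the analysis of the regularized proximal-extragradient method (Bi-EG) by Bo\c t, Chenchene and Hulett \cite[Theorem 3.14]{BCH}. Under \eqref{eq:AC} and for $\delta\le\frac12$, they prove weak convergence to a point of $S^*$ and
\begin{equation}\label{eq:old}
\dist(0,M(x_k))=\cO(k^{-\delta}),\qquad F_{x^*}(x_k)=o(k^{-1/2}),\qquad |H(x_k)-H^*|=o(k^{\delta-1/2}).
\end{equation}
For $\delta>\frac12$, their theorem gives only $\dist(0,M(x_k))=o(k^{-1/2})$. In \cite{BCHfast}, the same authors propose an accelerated method, Bi-F-RFB, which allows any maximally monotone operator in place of $\partial\hat f$. For $\delta<1$ it converges weakly, with inner residual $\cO(k^{-\delta})$, inner gap $\cO(k^{-1})$ and outer error $\cO(k^{\delta-1})$. These are the best last-iterate guarantees for \eqref{eq:P} that we know of. They rely on the Fitzpatrick-function version of \eqref{eq:AC} (see also \cite[Section 1.3]{BCCH27}),
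\begin{equation}\label{eq:Fitz}
\sum_{k}\ \sup_{(x,v)\in\gra M}\ip{\eps_kp-v}{x-x^*}<+\infty
\qquad\forall x^*\in S^*,\ \forall p\in N_S(x^*).
\end{equation}
Since the inner and outer exponents add up to one, one of the two rates is always $k^{-1/2}$ or slower.

The same trade-off appears in the ergodic gap estimates for hierarchical variational inequalities \cite{SY,DMSS,CMS,BCCH27}. It is avoided in \cite{SY,DMSS}, for averaged iterates, when the outer level is strongly monotone or the inner level is weakly sharp of order one. We make neither assumption.

\subsection{Contributions}
We say that $M$ satisfies an \emph{error bound of exponent $\theta>0$} on a set $U$ if, for some $\kappa>0$,
\begin{equation}\label{eq:EB}
d_S(x)\le\kappa\|v\|^\theta\qquad\forall x\in U,\ \forall v\in M(x).
\end{equation}

$\bullet$ \textbf{The full range of exponents, under a weaker hypothesis.} We let the point $x^*$ in \eqref{eq:AC} move (Assumption \ref{ass:move}). Under this assumption Bi-EG keeps all the rates of \cite[Theorem 3.14]{BCH} and converges weakly to a solution for every $\delta\in(0,1]$ (Theorem \ref{thm:A}). The assumption follows from \eqref{eq:AC}, and also from a local error bound when $\delta>\frac1{1+\theta}$. For $\theta\le1$, convergence can fail for every $\delta$ outside $(\frac1{1+\theta},1]$ (Theorem \ref{thm:C}).

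$\bullet$ \textbf{Faster rates for the same algorithm.} Under an error bound on bounded sets with $\theta\ge\frac12$, and for $\frac1{1+\theta}<\delta\le1$, Bi-EG satisfies
\[
\dist(0,M(x_k))=\cO(k^{-\delta}),\qquad |H(x_k)-H^*|=o(k^{\delta-1})
\]
(Theorem \ref{thm:B}). This gains a factor $k^{-1/2}$ over \eqref{eq:old} at the outer level. For piecewise linear-quadratic data and $\frac12<\delta<1$, the outer error is $\cO(k^{-\delta}\ln k)$, so both exponents can be taken arbitrarily close to one (Corollary \ref{cor}).

$\bullet$ \textbf{An anchored method.} Under a hypothesis implied by each of \eqref{eq:AC}, \eqref{eq:Fitz} and Assumption \ref{ass:move}, we construct two sequences that converge \emph{strongly} to the solution nearest to the starting point (Theorem \ref{thm:D}). The first has the rates of Bi-F-RFB, with $o$ in place of $\cO$ at the outer level. The second has inner residual $o(1/k)$. Under an error bound, or under the sharpness condition of \cite{BCH}, the second has inner residual $o(k^{\delta-2})$ and outer error $o(k^{\delta-1})$.

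\subsection{Two motivating classes of problems}\label{sec:motiv}
Suppose first that $\hat f=0$. Then $F_{x^*}(x)\le L_V\|x-x^*\|^2$, where $L_V$ is a Lipschitz constant of $V$. The $k$-th term of \eqref{eq:AC} is therefore at least $\eps_k^2\|p\|^2/(4L_V)$. Unless $N_S(x^*)=\{0\}$, condition \eqref{eq:AC} forces $\delta>\frac12$, which is the range where \cite[Theorem 3.14]{BCH} says nothing about the outer level.

Next, consider a bilinear game in finite dimension: $\hat f=0$ and $V(u,\lambda)=(A^*\lambda,\,b-Au)$, with $A\ne0$ and $b$ in the range of $A$. Here $F_{x^*}\equiv0$ and $S$ is a proper affine subspace, so \eqref{eq:AC} and \eqref{eq:Fitz} fail for every $\delta$. In contrast, \eqref{eq:EB} holds globally with $\theta=1$.

\section{The regularized proximal-extragradient method}
The following assumption is in force throughout.

\begin{ass}\label{ass:stand}
$V:\cH\to\cH$ is monotone and $L_V$-Lipschitz continuous, and $\hat f$ is proper, convex and lower semicontinuous. The functions $h,\hat h:\cH\to\R$ are convex, $\nabla h$ is $L_{\nabla h}$-Lipschitz continuous, and $\hat h$ is Lipschitz continuous on bounded sets. The set $S^*$ is nonempty.
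\end{ass}

This is the setting of \cite[Section 3]{BCH}. Indeed, $\partial\hat h$ is required there to be bounded on bounded subsets of its domain, which forces this domain to be $\cH$ by the Rockafellar--Vesel\'y theorem \cite[Theorem 21.18]{BC}. The operators $M$ and $T_k$ are maximally monotone. We write $J_A:=(\mathrm{Id}+A)^{-1}$, and $P_K$ for the projection onto $K$. The letter $C$ denotes constants that do not depend on iteration indices and may change from line to line.

\subsection{The algorithm}
Put $\Phi_k:=V+\eps_k\nabla h$ and $g_k:=\hat f+\eps_k\hat h$, so that $T_k=\Phi_k+\partial g_k$. Given $x_0\in\cH$ and $0<s<1/L_V$, Bi-EG is the iteration
\begin{equation}\label{eq:alg}
y_k=\prox_{sg_k}\bigl(x_k-s\Phi_k(x_k)\bigr),\qquad
x_{k+1}=\prox_{sg_k}\bigl(x_k-s\Phi_k(y_k)\bigr).
\end{equation}
Fix $\sigma\in(sL_V,1)$. We only consider indices so large that $s\Phi_k$ is $\sigma$-Lipschitz continuous. Define
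\[
w_{k+1}:=\frac{x_k-x_{k+1}}{s}+\Phi_k(x_{k+1})-\Phi_k(y_k)\in T_k(x_{k+1}),\qquad
D_k:=\|x_k-y_k\|^2+\|x_{k+1}-y_k\|^2 .
\]
Since $s\|w_{k+1}\|\le\|x_k-y_k\|+2\|x_{k+1}-y_k\|$, we have
\begin{equation}\label{eq:wD}
s^2\|w_{k+1}\|^2\le5D_k .
\end{equation}
Finally, let $G_k(x,z):=F_z(x)+\eps_k(H(x)-H(z))$. Monotonicity of $V$ and the subgradient inequality give
\begin{equation}\label{eq:G}
G_k(x,z)\le\ip{w}{x-z}\ \text{ if }w\in T_k(x),\qquad
G_k(x,z)\ge\ip{q}{x-z}\ \text{ if }q\in T_k(z),\qquad
F_z\ge0\ \text{ if }z\in S .
\end{equation}

\subsection{Preliminary estimates}
The first lemma is the usual extragradient inequality (cf.\ \cite[Lemma 3.2]{BCH}), which we need at arbitrary reference points.

\begin{lemma}\label{lem:dist}
For all large $k$ and all $z\in\dom\hat f$,
\[
\|x_{k+1}-z\|^2\le\|x_k-z\|^2-(1-\sigma)D_k-2sG_k(y_k,z).
\]
\end{lemma}
\begin{proof}
The two proximal steps give
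\begin{align*}
s\bigl(g_k(y_k)-g_k(x_{k+1})\bigr)&\le\ip{x_k-y_k-s\Phi_k(x_k)}{y_k-x_{k+1}},\\
s\bigl(g_k(x_{k+1})-g_k(z)\bigr)&\le\ip{x_k-x_{k+1}-s\Phi_k(y_k)}{x_{k+1}-z}.
\end{align*}
By convexity of $h$, $G_k(y_k,z)\le\ip{\Phi_k(y_k)}{y_k-z}+g_k(y_k)-g_k(z)$. Hence
\[
2sG_k(y_k,z)\le2\ip{x_k-y_k}{y_k-x_{k+1}}+2\ip{x_k-x_{k+1}}{x_{k+1}-z}+2s\ip{\Phi_k(y_k)-\Phi_k(x_k)}{y_k-x_{k+1}}.
\]
The first two terms add up to $\|x_k-z\|^2-\|x_{k+1}-z\|^2-D_k$, and the third is at most $\sigma D_k$.
\end{proof}

The next lemma controls the residual. For a fixed operator, its monotonicity is due to Cai, Oikonomou and Zheng \cite{COZ22}, and the proof by cyclic monotonicity follows Tran-Dinh \cite{TD}. The use of values of $H$ to handle the change of $\eps_k$ in (iii) comes from \cite{BCH}.

\begin{lemma}\label{lem:res}
Suppose that $(x_k)$ and $(y_k)$ are bounded. Let $\ell$ be a Lipschitz constant of $H$ on an open ball containing all points within distance $1$ of these sequences. Put $b_k:=\eps_{k-1}-\eps_k$ and $R_k:=\|w_k\|+\ell\eps_{k-1}$. For all large $k$ and $m$, and all $n\ge m$, the following hold:
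\begin{enumerate}[\rm(i)]
\item $\|x_{k+1}-y_k\|\le\|x_k-y_k\|\le s(\|w_k\|+\ell b_k)\le sR_k$;
\item $\dist(0,M(x_k))\le R_k$, $\ \dist(0,M(y_k))\le3R_k$, and $R_{k+1}\le R_k$;
\item $\|w_n\|^2\le\|w_m\|^2+Cb_m$;
\item $\|x_n-z\|\le\|x_m-z\|+C\sum_{k=m}^{n-1}\eps_k$, uniformly for $z$ in a bounded subset of $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Write $w_k=v_k+\eps_{k-1}\xi_k$ with $v_k\in M(x_k)$ and $\xi_k\in\partial H(x_k)$, and let $w_k':=w_k-b_k\xi_k\in T_k(x_k)$. Then $x_k=\prox_{sg_k}(x_k-s\Phi_k(x_k)+sw'_k)$. The claim follows from \eqref{eq:alg} and the nonexpansiveness of the proximal operator.

(ii) Clearly $\|v_k\|\le R_k$. The vector $(x_k-y_k)/s+\Phi_k(y_k)-\Phi_k(x_k)\in T_k(y_k)$ has norm at most $2R_k$, which gives the second bound.

Now set $p:=(x_k-y_k)/s$ and $q:=(x_k-x_{k+1})/s$. The vectors $w'_k-\Phi_k(x_k)$, $p-\Phi_k(x_k)$ and $w_{k+1}-\Phi_k(x_{k+1})$ are subgradients of $g_k$ at $x_k$, $y_k$ and $x_{k+1}$, respectively. Adding the subgradient inequalities around the cycle $x_k\to y_k\to x_{k+1}\to x_k$ and using the monotonicity of $\Phi_k$, we get
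\[
\ip{p}{p-q}+\ip{w_{k+1}}{q}\le\ip{w'_k}{p}.
\]
Twice the left-hand side equals $\|p\|^2+\|p-q\|^2+\|w_{k+1}\|^2-\|w_{k+1}-q\|^2$, and $\|w_{k+1}-q\|\le\sigma\|p-q\|$. Thus
\begin{equation}\label{eq:res}
\|w_{k+1}\|^2+(1-\sigma^2)\|p-q\|^2\le2\ip{w'_k}{p}-\|p\|^2 .
\end{equation}
The right-hand side is at most $\|w_k'\|^2$. So $\|w_{k+1}\|\le\|w_k\|+\ell b_k$, that is, $R_{k+1}\le R_k$.

(iii) The right-hand side of \eqref{eq:res} is also at most
\[
\|w_k\|^2-2b_k\ip{\xi_k}{p}\le\|w_k\|^2+\frac{2b_k}{s}\bigl(H(y_k)-H(x_k)\bigr).
\]
Since $H(y_k)\le H(x_{k+1})+\ell s\|p-q\|$, Young's inequality yields
\[
\|w_{k+1}\|^2\le\|w_k\|^2+\frac{2b_k}{s}\bigl(H(x_{k+1})-H(x_k)\bigr)+\frac{\ell^2b_k^2}{1-\sigma^2}.
\]
We sum from $m$ to $n-1$. As $(b_k)$ is decreasing and $(H(x_k))$ is bounded, summation by parts bounds the middle terms by $Cb_m$. Moreover, $\sum_{k\ge m}b_k^2\le b_m\eps_{m-1}$.

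(iv) By \eqref{eq:G}, $G_k(y_k,z)\ge-C\eps_k(\|x_k-z\|+\sqrt{D_k})$. Lemma \ref{lem:dist} and Young's inequality then give $\|x_{k+1}-z\|^2\le(\|x_k-z\|+C\eps_k)^2$.
\end{proof}

\subsection{A geometric assumption with moving reference points}
The assumption below combines \eqref{eq:AC} with the idea of following a path of finite length, which goes back to \cite{ACo,Tor}; see also \cite{ACC}. Our path need not consist of zeros of $T_k$.

\begin{ass}\label{ass:move}
For every $x^*\in S^*$ there are points $z_k\in\dom\hat f$ and numbers $\gamma_k\ge0$, defined for large $k$, such that $z_k\to x^*$, $H(z_k)\le H^*$, $\sum_k(\gamma_k+\|z_{k+1}-z_k\|)<+\infty$, and
\begin{equation}\label{eq:move}
F_{z_k}(x)+\eps_k\bigl(H(x)-H^*\bigr)\ge-\gamma_k\bigl(1+\|x-x^*\|\bigr)\qquad\forall x\in\cH.
\end{equation}
\end{ass}

\begin{proposition}\label{prop:suff}
The requirement of Assumption \ref{ass:move} is met at $x^*\in S^*$ in each of the following cases:
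\begin{enumerate}[\rm(i)]
\item condition \eqref{eq:AC} holds;
\item the error bound \eqref{eq:EB} holds on a neighborhood of $x^*$, and $\delta>\frac1{1+\theta}$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Since $H$ is continuous, there is $p\in N_S(x^*)$ with $-p\in\partial H(x^*)$. Then
\begin{equation}\label{eq:p}
H(x)-H^*\ge-\ip{p}{x-x^*}\ge-\|p\|\,d_S(x)\qquad\forall x\in\cH .
\end{equation}
Take $z_k:=x^*$, and let $\gamma_k$ be the $k$-th term of \eqref{eq:AC}.

(ii) Let \eqref{eq:EB} hold on a closed ball $U$ centered at $x^*$, and let $\ell$ be a Lipschitz constant of $H$ on a larger ball. Define $\nu>0$ by $\delta(1+\theta)=1+2\nu$. For fixed $n$ and $\lambda>0$, put
\[
z(\lambda):=J_{\lambda T_n}(x^*),\qquad q(\lambda):=\frac{x^*-z(\lambda)}{\lambda}\in T_n(z(\lambda)).
\]
We have $\|q(\lambda)\|\le\dist(0,T_n(x^*))\le\ell\eps_n$. The curve $z(\cdot)$ is continuous and tends to $x^*$ as $\lambda\downarrow0$.

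If $z(\lambda)\in U$, then $\dist(0,M(z(\lambda)))\le2\ell\eps_n$, so $H^*-H(z(\lambda))\le C\eps_n^\theta$ by \eqref{eq:EB} and \eqref{eq:p}. With \eqref{eq:G}, this gives
\begin{equation}\label{eq:path}
\frac{\|z(\lambda)-x^*\|^2}{\lambda}\le-G_n(z(\lambda),x^*)\le\eps_n\bigl(H^*-H(z(\lambda))\bigr)\le Cn^{-1-2\nu}.
\end{equation}
For large $n$, the curve therefore cannot reach the boundary of $U$ while $\lambda\le n$. Hence \eqref{eq:path} applies to $\zeta_n:=z(n)$, and
\[
\|\zeta_n-x^*\|\le Cn^{-\nu},\qquad\|q(n)\|\le Cn^{-1-\nu},\qquad H(\zeta_n)\le H^* .
\]
By \eqref{eq:G} and \eqref{eq:path}, for every $x\in\cH$,
\begin{equation}\label{eq:node}
F_{\zeta_n}(x)+\eps_n(H(x)-H^*)=G_n(x,\zeta_n)-\eps_n(H^*-H(\zeta_n))\ge-Cn^{-1-\nu}(1+\|x-x^*\|).
\end{equation}

To obtain a path of finite length, we interpolate between dyadic indices. For $n=2^j\le k\le2n$, write $\eps_k=(1-t)\eps_n+t\eps_{2n}$ with $t\in[0,1]$, and set $z_k:=(1-t)\zeta_n+t\zeta_{2n}$. Then $z_k\to x^*$, $H(z_k)\le H^*$ and $\sum_k\|z_{k+1}-z_k\|\le C\sum_j2^{-j\nu}$. The map $(z,\eps)\mapsto F_z(x)+\eps(H(x)-H^*)$ is concave. So \eqref{eq:node} at $n$ and $2n$ implies \eqref{eq:move} with $\gamma_k=Ck^{-1-\nu}$.
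\end{proof}

The bilinear games of Subsection \ref{sec:motiv} thus satisfy Assumption \ref{ass:move} for $\delta>\frac12$, and the assumption is strictly weaker than \eqref{eq:AC}. The next lemma converts a small regularized residual into estimates at both levels.

\begin{lemma}\label{lem:cert}
Let $x^*\in S^*$.
\begin{enumerate}[\rm(i)]
\item If Assumption \ref{ass:move} holds at $x^*$, or if \eqref{eq:Fitz} holds, then there are $\tilde z_k\to x^*$ and $0\le\tilde\gamma_k=o(1/k)$ such that, for large $k$,
\begin{equation}\label{eq:graph}
H(\tilde z_k)\le H^*,\qquad\ip{v}{x-\tilde z_k}+\eps_k(H(x)-H^*)\ge-\tilde\gamma_k(1+\|x-x^*\|)\quad\forall(x,v)\in\gra M.
\end{equation}
\item Suppose that such sequences exist. Let $x$ range over a bounded set, and let $w=v+\eps_k\xi$ with $v\in M(x)$ and $\xi\in\partial H(x)$. Then, uniformly as $k\to+\infty$,
\[
0\le\ip{v}{x-x^*}+\eps_k|H(x)-H^*|\le C\|w\|\bigl(\|x-x^*\|+o(1)\bigr)+o(1/k).
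\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) In both cases \eqref{eq:graph} holds with some $z_k\to x^*$ and a summable sequence $(\gamma_k)$. In the first case, use $F_z(x)\le\ip{v}{x-z}$. In the second, take $z_k=x^*$ and use \eqref{eq:p}. By summability, we can choose $k'\in[k/2,k]$ and $k''\in(k,2k]$ with $\tilde\gamma_k:=\max\{\gamma_{k'},\gamma_{k''}\}=o(1/k)$. Write $\eps_k$ as a convex combination of $\eps_{k'}$ and $\eps_{k''}$, and let $\tilde z_k$ be the same combination of $z_{k'}$ and $z_{k''}$.

(ii) Whenever $H(z)\le H^*$, the subgradient inequality gives
\begin{equation}\label{eq:up}
\ip{v}{x-z}+\eps_k(H(x)-H^*)\le\ip{w}{x-z}.
\end{equation}
Let $m:=\lfloor k/2\rfloor$. Taking $z=\tilde z_m$ and subtracting \eqref{eq:graph} at index $m$, we obtain
\[
(\eps_m-\eps_k)(H^*-H(x))\le\|w\|\,\|x-\tilde z_m\|+C\tilde\gamma_m .
\]
Since $(\eps_m-\eps_k)/\eps_k\to2^\delta-1>0$, this bounds the negative part of $\eps_k(H(x)-H^*)$. To conclude, use \eqref{eq:up} with $z=x^*$, and note that $\ip{v}{x-x^*}\ge0$.
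\end{proof}

\subsection{Convergence under Assumption \ref{ass:move}}

\begin{proposition}\label{prop:fejer}
Under Assumption \ref{ass:move}, $\lim_k\|x_k-x^*\|$ exists for every $x^*\in S^*$. Moreover, $\sum_kD_k<+\infty$ and $\|w_k\|=o(k^{-1/2})$.
\end{proposition}
\begin{proof}
Let $r_k:=\|x_k-z_k\|$ and $l_k:=\|z_{k+1}-z_k\|$. From $H(z_k)\le H^*$ and \eqref{eq:move} we get $G_k(y_k,z_k)\ge-C\gamma_k(1+r_k^2+D_k)$. We insert this into Lemma \ref{lem:dist} and use $r_{k+1}^2\le(1+l_k)\|x_{k+1}-z_k\|^2+l_k+l_k^2$. For large $k$, the result is
\[
r_{k+1}^2\le(1+\alpha_k)r_k^2+\alpha_k-\tfrac{1-\sigma}{2}D_k,\qquad\alpha_k:=C(\gamma_k+l_k).
\]
As $(\alpha_k)$ is summable, $(r_k)$ converges and $(D_k)$ is summable \cite[Lemma 5.31]{BC}. Since $z_k\to x^*$, the first claim follows, and $(x_k)$ and $(y_k)$ are bounded. Finally, Lemma \ref{lem:res}(iii) and \eqref{eq:wD} give
\[
\|w_n\|^2\le\frac2n\sum_{m=\lceil n/2\rceil}^n\|w_m\|^2+Cn^{-1-\delta}=o(1/n).\qedhere
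\]
\end{proof}

For $\delta>\frac12$, the rate of $\|w_k\|$ no longer yields $H(x_k)\to H^*$, which is how cluster points are shown to be optimal in \cite{BCH}. We use Lemma \ref{lem:res}(iv) instead.

\begin{theorem}\label{thm:A}
Let Assumption \ref{ass:move} hold, let $(x_k)$ be generated by \eqref{eq:alg}, and let $x^*\in S^*$. Then
\[
\dist(0,M(x_k))=\cO(k^{-\delta})+o(k^{-1/2}),\qquad F_{x^*}(x_k)=o(k^{-1/2}),\qquad|H(x_k)-H^*|=o(k^{\delta-1/2}).
\]
If $0<\delta\le1$, then $(x_k)$ converges weakly to a solution of \eqref{eq:P}.
\end{theorem}
\begin{proof}
The rates follow from Proposition \ref{prop:fejer}, Lemma \ref{lem:res}(ii) and Lemma \ref{lem:cert}, since $F_{x^*}(x)\le\ip{v}{x-x^*}$ for $v\in M(x)$. By maximal monotonicity, all weak cluster points of $(x_k)$ lie in $S$.

Let $\delta\le1$. Summing Lemma \ref{lem:dist} with $z=x^*$ gives, for large $m$ and all $n\ge m$,
\begin{equation}\label{eq:omega}
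\sum_{k=m}^n\eps_k\bigl(H(y_k)-H^*\bigr)\le\omega_m:=\frac1{2s}\sup_{i\ge m}\bigl(\|x_m-x^*\|^2-\|x_i-x^*\|^2\bigr),
\end{equation}
and $\omega_m\to0$ by Proposition \ref{prop:fejer}. Since $\sum_k\eps_k=+\infty$, there is a first $n\ge m$ with $\sum_{k=m}^n\eps_k>\sqrt{\omega_m}$. By \eqref{eq:omega}, some $m'\in[m,n]$ satisfies
\[
H(y_{m'})\le H^*+\sqrt{\omega_m},\qquad\sum_{k=m}^{m'-1}\eps_k\le\sqrt{\omega_m}.
\]

Now let $x_{m_j}\rightharpoonup\bar x\in S$. After passing to a subsequence, $x_{m_j'}\rightharpoonup\hat x\in S$. As $D_k\to0$, also $y_{m_j'}\rightharpoonup\hat x$, so $\hat x\in S^*$ by weak lower semicontinuity of $H$. Hence $\Lambda:=\lim_k\|x_k-\hat x\|^2$ exists. Expanding the squares around $\hat x$, we find
\[
\|x_{m_j'}-\bar x\|^2\to\Lambda+\|\hat x-\bar x\|^2,\qquad\|x_{m_j}-\bar x\|^2\to\Lambda-\|\hat x-\bar x\|^2 .
\]
By Lemma \ref{lem:res}(iv), $\|x_{m'_j}-\bar x\|\le\|x_{m_j}-\bar x\|+C\sqrt{\omega_{m_j}}$. Therefore $\bar x=\hat x\in S^*$, and Opial's lemma completes the proof.
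\end{proof}

\subsection{Rates under an error bound}
In this subsection, \eqref{eq:EB} holds with exponent $\theta$ on every bounded set, and $\frac1{1+\theta}<\delta\le1$. Proposition \ref{prop:fejer} and Theorem \ref{thm:A} then apply, by Proposition \ref{prop:suff}. We set
\[
\beta:=\delta\quad\text{if }\theta\ge\tfrac12,\qquad\beta:=\min\Bigl\{\delta,\frac1{2(1-\theta)}\Bigr\}\quad\text{if }\theta<\tfrac12 .
\]

\begin{proposition}\label{prop:R}
It holds $R_k=\cO(k^{-\beta})$.
\end{proposition}
\begin{proof}
We compare the iterates on a block $[m,m+N]$ with a proximal trajectory started in $S$. Let
\[
p_m:=P_S(x_m),\qquad p_{k+1}:=J_{sT_k}(p_k),\qquad q_{k+1}:=\frac{p_k-p_{k+1}}{s}\in T_k(p_{k+1}).
\]
Note that $\|x_k-p_{k+1}\|^2\le\|x_k-p_k\|^2+2s\ip{q_{k+1}}{x_k-p_{k+1}}$. Lemma \ref{lem:dist} with $z=p_{k+1}$ and \eqref{eq:G} thus give
\begin{align}
\|x_{k+1}-p_{k+1}\|^2&\le\|x_k-p_k\|^2-(1-\sigma)D_k+2s\ip{q_{k+1}}{x_k-y_k}\nonumber\\
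&\le\|x_k-p_k\|^2-\tfrac{1-\sigma}2D_k+\tfrac{2s^2}{1-\sigma}\|q_{k+1}\|^2 .\label{eq:comp}
\end{align}
Suppose that
\begin{equation}\label{eq:adm}
d_S(x_m)^2+\tfrac{8s^2\ell^2}{1-\sigma}N\eps_m^2\le1 .
\end{equation}
We have $\|q_{k+1}\|\le\dist(0,T_k(p_k))$. This distance is at most $\ell\eps_m$ for $k=m$. For $k>m$ it is at most $\|q_k\|+\ell b_k$, provided $\|x_k-p_k\|\le1$. Using \eqref{eq:comp} and \eqref{eq:adm}, we get by induction
\[
\|x_k-p_k\|\le1\quad\text{and}\quad\|q_{k+1}\|\le\ell(2\eps_m-\eps_k)\qquad\text{for }m\le k<m+N.
\]
Summing \eqref{eq:comp} and recalling \eqref{eq:wD} yields $\sum_{k=m+1}^{m+N}\|w_k\|^2\le C(d_S(x_m)^2+N\eps_m^2)$. Since $(R_k)$ is nonincreasing and $d_S(x_m)\le\kappa R_m^\theta$, it follows that
\begin{equation}\label{eq:rec}
R_{m+N}\le C_0\bigl(R_m^\theta N^{-1/2}+\eps_m\bigr),
\end{equation}
with $C_0$ independent of $m$ and $N$. We also know that $R_m\to0$.

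If $\theta\ge1$, fix $N\ge4C_0^2$. For large $m$, \eqref{eq:adm} holds and $R_{m+N}\le\frac12R_m+C_0\eps_m$. As $\eps_{m+N}/\eps_m\to1$, the ratio $R_m/\eps_m$ is bounded.

If $\theta<1$, then $\delta>\frac12$, so \eqref{eq:adm} holds with $N=m$ for large $m$. Put $\varrho_j:=2^{j\beta}R_{2^j}$. Since $\beta\le\delta$ and $\beta(1-\theta)\le\frac12$, \eqref{eq:rec} gives $\varrho_{j+1}\le C(\varrho_j^\theta+1)$. Hence $(\varrho_j)$ is bounded, and the monotonicity of $(R_k)$ covers the remaining indices.
\end{proof}

We can now prove the main rate estimate for Bi-EG. The iterates stay so close to $S$ that they behave like those of a projected subgradient method for $H$ on $S$. This allows us to adapt the suffix-averaging technique of Shamir and Zhang \cite{SZ}.

\begin{theorem}\label{thm:B}
Let \eqref{eq:EB} hold with exponent $\theta>0$ on every bounded set, and let $\frac1{1+\theta}<\delta\le1$. Then $(x_k)$ converges weakly to a solution of \eqref{eq:P}, and the following hold:
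\begin{enumerate}[\rm(i)]
\item $\dist(0,M(x_k))=\cO(k^{-\beta})$ and $d_S(x_k)=\cO(k^{-\theta\beta})$.
\item $|H(x_k)-H^*|=o(k^{\delta-1})+\cO(k^{-\theta\beta}\ln k)$. If $\theta\ge\frac13$, this is $o(k^{\delta-1})$.
\item Suppose that $\theta\le1$, that $\delta<1$, and that on each bounded subset of $S$ we have $H-H^*\ge\mu\dist(\cdot,S^*)^2$ for some $\mu>0$. Then $|H(x_k)-H^*|=\cO(k^{-\theta\beta}\ln k)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Weak convergence follows from Theorem \ref{thm:A}. Put $\eta_k:=k^{-\theta\beta}$ and $\pi_k:=P_S(y_k)$. Proposition \ref{prop:R}, Lemma \ref{lem:res}(ii) and \eqref{eq:EB} give (i), as well as $\|y_k-\pi_k\|=\cO(\eta_k)$. By \eqref{eq:p}, $H(x_k)-H^*\ge-C\eta_k$, so only upper bounds on $H(x_k)$ remain to be shown.

(ii) Let $n$ be large, $n_0:=\lceil n/2\rceil$ and $e_n:=\max_{n_0\le k\le n}\|x_k-y_k\|$. By Lemma \ref{lem:res}(i), $e_n$ is both $o(n^{-1/2})$ and $\cO(n^{-\beta})$. For $n_0\le m\le n$, define
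\[
\tau_m:=\sum_{k=m}^n\eps_k,\qquad A_m:=\frac1{\tau_m}\sum_{k=m}^n\eps_kH(y_k).
\]
Summing Lemma \ref{lem:dist} gives
\begin{equation}\label{eq:avg}
A_m-H(z)\le\frac{\|x_m-z\|^2}{2s\tau_m}\qquad\forall z\in S .
\end{equation}
We apply this with $z=\pi_m$. Since $\eps_m\le C\eps_n$ and $\tau_{m+1}\ge(n-m)\eps_n$, we obtain for $m<n$
\[
A_{m+1}-A_m=\frac{\eps_m}{\tau_{m+1}}\bigl(A_m-H(y_m)\bigr)\le\frac{C}{n-m}\Bigl(\eta_n+\frac{e_n^2+\eta_n^2}{(n-m)\eps_n}\Bigr).
\]
Let $N:=\lceil\eta_n/\eps_n\rceil$, which is $o(n)$, and sum over $n_0\le m\le n-N$. Then choose $m\in[n-N+1,n]$ with $H(y_m)\le A_{n-N+1}$. For this index,
\begin{equation}\label{eq:pim}
H(\pi_m)\le A_{n_0}+C\eta_n\ln n+\frac{Ce_n^2}{N\eps_n}.
\end{equation}

If $\theta\le1$, then $e_n$, $\eps_n$ and $N\eps_n$ are $\cO(\eta_n)$, while $N\eps_n\ge\eta_n$. Lemma \ref{lem:res}(iv) gives $\|x_{n+1}-\pi_m\|\le\|x_m-\pi_m\|+CN\eps_n=\cO(\eta_n)$. Hence
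\begin{equation}\label{eq:last}
H(x_{n+1})\le A_{n_0}+C\eta_n\ln n .
\end{equation}
If $\theta>1$, then $N=1$ and $m=n$ for large $n$. By \eqref{eq:G} and Lemma \ref{lem:res}(i),
\[
\eps_n\bigl(H(x_{n+1})-H(\pi_n)\bigr)\le\|w_{n+1}\|(e_n+C\eta_n)=o(1/n)+\cO(\eps_n\eta_n).
\]
Together with \eqref{eq:pim}, this gives \eqref{eq:last} up to an additional term $o(n^{\delta-1})$.

In both cases, \eqref{eq:omega} shows that $A_{n_0}-H^*\le\omega_{n_0}/\tau_{n_0}=o(n^{\delta-1})$, which proves the estimate. For the last assertion, note that $\theta\delta>1-\delta$, and that $\frac{\theta}{2(1-\theta)}\ge\frac\theta{1+\theta}>1-\delta$ when $\frac13\le\theta<\frac12$. Thus $\theta\beta>1-\delta$ for all $\theta\ge\frac13$.

(iii) Let $\Delta_k:=\dist(x_k,S^*)^2$. Since $\|x_k-\pi_k\|$ and $\|y_k-\pi_k\|$ are $\cO(\eta_k)$, the growth condition at $\pi_k$ gives $H(y_k)-H^*\ge\mu\Delta_k-C\eta_k$. Lemma \ref{lem:dist} with $z=P_{S^*}(x_k)$ yields
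\[
\Delta_{k+1}\le(1-2s\mu\eps_k)\Delta_k+C\eps_k\eta_k .
\]
As $\delta<1$, we have $\eta_k-\eta_{k+1}=o(\eps_k\eta_k)$, and induction gives $\Delta_k=\cO(\eta_k)$. Now \eqref{eq:avg} with $z=P_{S^*}(x_{n_0})$ shows that $A_{n_0}-H^*\le C\eta_n$. We conclude by \eqref{eq:last}.
\end{proof}

\subsection{Optimality of the range of exponents}

\begin{theorem}\label{thm:C}
Let $0<\theta\le1$, and let $\delta>0$ lie outside $(\frac1{1+\theta},1]$. There is a problem in dimension at most three, with $\hat f=\hat h=0$, that satisfies Assumption \ref{ass:stand} and \eqref{eq:EB} on bounded sets, and has the following property. For all $c,a>0$ and $0<s<1/L_V$, some sequence generated by \eqref{eq:alg} does not converge to a solution.
\end{theorem}
\begin{proof}
If $\delta>1$, take $V=0$ and $H(x)=x^2/2$ on $\R$. Then $x_{k+1}=(1-s\eps_k+s^2\eps_k^2)x_k$ has a nonzero limit whenever $x_0\ne0$. From now on, let $\delta\le\frac1{1+\theta}$.

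\emph{The problem.} Put $r:=1/\theta\ge1$ and $\nu:=r/\delta\ge r+1$. On an interval $(0,\bar t\,]\subset(0,1)$, define
\[
\varphi(t):=\frac{t^\nu}{\nu|\ln t|},\qquad\psi(t):=\frac{t^\nu}{\ln^2t},\qquad\chi(t):=t^r .
\]
Extend these functions by $0$ for $t\le0$ and by their values at $\bar t$ for $t\ge\bar t$. They are nondecreasing and Lipschitz continuous. As $t\downarrow0$,
\[
(\varphi'+\psi')^2=(1+o(1))\frac{t^{2\nu-2}}{\ln^2t},\qquad2\psi\chi'=\frac{2r\,t^{\nu+r-1}}{\ln^2t}.
\]
Since $\nu\ge r+1$, we can choose $\bar t$ so small that
\begin{equation}\label{eq:small}
\varphi,\psi\le\tfrac18,\qquad\varphi^2\le\psi,\qquad(\varphi'+\psi')^2\le2\psi\chi' .
\end{equation}
Identify $\R^3$ with $\mathbb C\times\R$, and let $P$ be the projection onto the closed unit disc $\mathbb D$. Set
\[
V(u,t):=\bigl(u-Pu+(\psi(t)+i\varphi(t))Pu,\ \chi(t)\bigr),\qquad H(u,t):=-t .
\]
The operator $V$ is Lipschitz continuous, and $L_V\ge1$. To check monotonicity, let $(u,t)$ move along a line and put $q:=u-Pu$. Firm nonexpansiveness gives $\ip{\dot q}{\dot u}\ge|\dot q|^2$ almost everywhere. Using $\frac{d}{d\tau}Pu=\dot u-\dot q$ and $|Pu|\le1$, we get almost everywhere
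\[
\ip{\dot V}{(\dot u,\dot t)}\ge\Bigl(\tfrac12|\dot q|^2-\varphi|\dot q||\dot u|+\tfrac\psi2|\dot u|^2\Bigr)+\Bigl(\tfrac\psi2|\dot u|^2-(\varphi'+\psi')|\dot u||\dot t|+\chi'\dot t^2\Bigr).
\]
Both brackets are nonnegative by \eqref{eq:small}, so $V$ is monotone.

We have $S=\mathbb D\times(-\infty,0]$ and $S^*=\mathbb D\times\{0\}$. The first component of $V$ has modulus at least $|u-Pu|$, and $\max\{t,0\}\le C\chi(t)^\theta$ on bounded sets. Thus \eqref{eq:EB} holds on bounded sets.

\emph{The last coordinate.} Write $x_k=(u_k,t_k)$ and $y_k=(u_k',t_k')$. Then
\[
t_k'=t_k-s(\chi(t_k)-\eps_k),\qquad t_{k+1}=t_k-s(\chi(t'_k)-\eps_k)=:\Theta_k(t_k).
\]
The map $t_k\mapsto t_k'$ is nondecreasing and nonexpansive, so $\Theta_k$ is an increasing bijection of $\R$. Moreover, $\Theta_k(t)=t-s'(\chi(t)-\eps_k)$ for some $s'\in[s(1-sL_V),s]$ depending on $t$ and $k$. Since $\eps_k^\theta-\eps_{k+1}^\theta=o(\eps_k)$, for large $k$ we have
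\[
\Theta_k(\tfrac12\eps_k^\theta)\ge\tfrac12\eps_{k+1}^\theta,\qquad\Theta_k(2\eps_k^\theta)\le2\eps_k^\theta-s(1-sL_V)\eps_k\le2\eps_{k+1}^\theta .
\]
By bijectivity, we can therefore choose $t_0$ such that $t_k\in[\frac12\eps_k^\theta,2\eps_k^\theta]$ for all large $k$. The same then holds for $t_k'$, which lies between $t_k$ and $\eps_k^\theta$. As $\delta\theta\nu=1$, at both of these points
\begin{equation}\label{eq:orders}
\varphi\asymp\frac1{k\ln k},\qquad\psi\asymp\frac1{k\ln^2k}.
\end{equation}

\emph{The rotation.} Let $\lambda_k:=(\psi+i\varphi)(t_k)$ and $\lambda'_k:=(\psi+i\varphi)(t'_k)$; both have modulus at most $\frac14$. While $|u_k|\le\frac12$, we have $u_k'\in\mathbb D$ and
\[
u_{k+1}=\Pi_ku_k,\qquad\Pi_k:=1-s\lambda_k'(1-s\lambda_k)\ne0,\qquad\log\Pi_k=-s\lambda'_k+\cO(k^{-2}).
\]
By \eqref{eq:orders}, the product $\prod_k|\Pi_k|$ converges to a positive number. For small $u_0\neq0$, we thus have $|u_k|\le\frac12$ for all $k$, and $|u_k|$ has a positive limit. Again by \eqref{eq:orders}, the arguments of $\Pi_k$ tend to zero and their sum diverges to $-\infty$. Hence the cluster points of $(u_k)$ fill a circle.
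\end{proof}

\subsection{Applying the results to polyhedral and semialgebraic problems}

\begin{corollary}\label{cor}
Let $\cH=\R^d$, and let $(x_k)$ be generated by \eqref{eq:alg}.
\begin{enumerate}[\rm(i)]
\item Let $V$ be piecewise affine, let $\hat f$ be piecewise linear-quadratic, and let $\frac12<\delta\le1$. Then $(x_k)$ converges to a solution, $\dist(0,M(x_k))=\cO(k^{-\delta})$ and $|H(x_k)-H^*|=o(k^{\delta-1})$.
\item If, in addition, $H$ is piecewise linear-quadratic and $\delta<1$, then $|H(x_k)-H^*|=\cO(k^{-\delta}\ln k)$.
\item If $V$ and $\hat f$ are semialgebraic and $\delta=1$, then $(x_k)$ converges to a solution.
\end{enumerate}
\end{corollary}
\begin{proof}
By Robinson's theorem \cite{Rob}, a multifunction whose graph is a finite union of polyhedra is locally upper Lipschitz at every point. Applied to $M^{-1}$ at $0$, it gives \eqref{eq:EB} with $\theta=1$ on bounded sets. So (i) follows from Theorem \ref{thm:B}.

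For (ii), the set $S$ is convex and a finite union of polyhedra, hence a polyhedron. Robinson's theorem thus applies to $\partial(H+\iota_S)$ as well. For $z$ in a bounded subset of $S$ and $z^+:=\prox_{H+\iota_S}(z)$, it gives $\dist(z,S^*)\le C\|z-z^+\|$. Since $\|z-z^+\|^2\le H(z)-H(z^+)\le H(z)-H^*$, Theorem \ref{thm:B}(iii) applies.

For (iii), let $U$ be a closed ball around $x^*\in S^*$. On the compact semialgebraic set $\{(x,v)\in\gra M:x\in U,\ \|v\|\le1\}$, the function $d_S(x)$ vanishes wherever $\|v\|$ does. The \L ojasiewicz inequality \cite[Corollary 2.6.7]{BCR} gives \eqref{eq:EB} on $U$ for some $\theta>0$. Now use Proposition \ref{prop:suff}(ii) and Theorem \ref{thm:A}.
\end{proof}

Part (i) covers matrix games and the primal-dual formulations of linear and convex quadratic programs. Both test problems of \cite{BCH} belong to the class in (ii). For this class the exponent $\delta$ cannot be improved at either level: if $V(x)=H(x)=x$ on $\R$ and $\hat f=0$, then $x_{k+1}=x_k-s(1-s)(x_k+\eps_k)$, so $x_k/\eps_k\to-1$.

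\section{An anchored extragradient method with strong convergence}
In this section we allow $M=V+B$ with $B$ any maximally monotone operator, as in \cite{BCHfast}. The rest of Assumption \ref{ass:stand} is unchanged. Inequality \eqref{eq:p}, Lemma \ref{lem:cert}(ii), and Lemma \ref{lem:cert}(i) under \eqref{eq:Fitz} remain valid, since their proofs do not involve $\hat f$.

\subsection{The algorithm}
We add a second, quadratic regularization that vanishes faster than $\eps_k$. Two-parameter regularization was used in \cite{Cabot} and, for hierarchical fixed-point problems, by Moudafi and Maing\'e \cite{MM}. Each regularized problem is treated with the fast extragradient method of Lee and Kim \cite{LK}, in the composite form of \cite{COZ24}. The restarting of anchored methods under strong monotonicity goes back to \cite{Dia}.

Fix $0<s<1/L_V$. Given $\eps\ge0$, an integer $N\ge1$, a center $b\in\cH$ and a starting point $\zeta_0\in\cH$, put
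\[
\mu_N:=\frac4{sN},\qquad\Phi:=V+\eps\nabla h+\mu_N(\mathrm{Id}-b),\qquad\Psi:=B+\eps\partial\hat h,\qquad r_0:=0 .
\]
For $i=0,\dots,N-1$, compute
\begin{align*}
\hat\zeta_i&:=\frac{\zeta_0+i\zeta_i}{i+1},&\zeta_{i+1/2}&:=\hat\zeta_i-\frac{si}{i+1}r_i,\\
\zeta_{i+1}&:=J_{s\Psi}\bigl(\hat\zeta_i-s\Phi(\zeta_{i+1/2})\bigr),&r_{i+1}&:=\frac{\hat\zeta_i-\zeta_{i+1}}s+\Phi(\zeta_{i+1})-\Phi(\zeta_{i+1/2}),
\end{align*}
and return $\mathcal R(\eps,N,b,\zeta_0):=\zeta_N$. Note that $r_i\in(\Phi+\Psi)(\zeta_i)$ for $i\ge1$.

Choose $j_0$ with $s(L_V+\eps_{2^{j_0}}L_{\nabla h})+2^{2-j_0}\le1$, and let $u_{j_0-1}:=x_0$. The anchored method is
\begin{equation}\label{eq:alg2}
(\forall j\ge j_0)\qquad N:=2^j,\qquad u_j:=\mathcal R(\eps_N,N,x_0,u_{j-1}),\qquad\hat u_j:=\mathcal R(0,N,u_j,u_j).
\end{equation}
Each step uses two forward evaluations and one resolvent. The total number $k$ of steps up to the end of stage $j$ lies between $2N$ and $4N$. Rates in $N$ are therefore rates in $k$.

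\subsection{A preliminary estimate}
The residual bound below is known \cite{LK,COZ24}. We include its short proof.

\begin{lemma}\label{lem:feg}
Suppose that $s\Phi$ is nonexpansive, and let $\bar\zeta$ be the unique zero of $\Phi+\Psi$. Then
\[
\|r_N\|\le\tfrac{\mu_N}2\|\zeta_0-\bar\zeta\|\qquad\text{and}\qquad\|\zeta_N-\bar\zeta\|\le\tfrac12\|\zeta_0-\bar\zeta\| .
\]
\end{lemma}
\begin{proof}
Put $\varrho_i:=ir_i$ and $Q:=(i+1)(\hat\zeta_i-\zeta_{i+1})/s$. Then
\[
i(\zeta_{i+1}-\zeta_i)=\zeta_0-\zeta_{i+1}-sQ,\qquad(i+1)(\zeta_{i+1}-\zeta_i)=\zeta_0-\zeta_i-sQ .
\]
The inequality $i(i+1)\ip{r_{i+1}-r_i}{\zeta_{i+1}-\zeta_i}\ge0$ thus becomes
\[
\ip{\varrho_{i+1}}{\zeta_{i+1}-\zeta_0}-\ip{\varrho_i}{\zeta_i-\zeta_0}\le-s\ip{\varrho_{i+1}-\varrho_i}{Q}.
\]
Nonexpansiveness of $s\Phi$ gives $\|\varrho_{i+1}-Q\|\le\|\varrho_i-Q\|$, that is, $\|\varrho_{i+1}\|^2-\|\varrho_i\|^2\le2\ip{\varrho_{i+1}-\varrho_i}{Q}$. Hence $\frac s2\|\varrho_i\|^2+\ip{\varrho_i}{\zeta_i-\zeta_0}$ is nonincreasing, and it vanishes at $i=0$. By monotonicity,
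\[
\tfrac{sN}2\|r_N\|^2\le\ip{r_N}{\zeta_0-\zeta_N}\le\ip{r_N}{\zeta_0-\bar\zeta}.
\]
This proves the first bound. The second follows because $\Phi+\Psi$ is $\mu_N$-strongly monotone.
\end{proof}

\subsection{Convergence analysis}

\begin{theorem}\label{thm:D}
Let $0<\delta<1$ and $x^*:=P_{S^*}(x_0)$. Suppose that \eqref{eq:graph} holds for some $\tilde z_k\to x^*$ and $\tilde\gamma_k=o(1/k)$. This is the case under \eqref{eq:Fitz} and, when $B=\partial\hat f$, under \eqref{eq:AC} or Assumption \ref{ass:move}. Then the sequences $(u_j)$ and $(\hat u_j)$ in \eqref{eq:alg2} converge strongly to $x^*$. Moreover, with $N=2^j$, the following hold:
\begin{enumerate}[\rm(i)]
\item There are $v_j\in M(u_j)$ with
\[
\|v_j\|=\cO(N^{-\delta}),\qquad\ip{v_j}{u_j-x^*}=o(N^{-1}),\qquad|H(u_j)-H^*|=o(N^{\delta-1}).
\]
\item $\dist(0,M(\hat u_j))=o(N^{-1})$.
\item Suppose that one of the following conditions is satisfied:
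\begin{enumerate}[\rm(a)]
\item $B=\partial\hat f$, \eqref{eq:EB} holds near $x^*$, and $\delta>\frac1{1+\theta}$;
\item $\tau d_S(x)^\rho\le\ip{v}{x-x^*}$ on $\gra M$ for some $\tau>0$ and $\rho>1$, and $\delta>1-\frac1\rho$.
\end{enumerate}
Then the hypothesis \eqref{eq:graph} holds automatically, and
\[
\dist(0,M(\hat u_j))=o(N^{\delta-2}),\qquad|H(\hat u_j)-H^*|=o(N^{\delta-1}).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The choice of $j_0$ makes Lemma \ref{lem:feg} applicable to every call of $\mathcal R$. Let $\bar u_j$ be defined by $\mu_N(x_0-\bar u_j)\in T_N(\bar u_j)$. We combine \eqref{eq:up} at $z=\tilde z_N$ with \eqref{eq:graph}, and divide by $\mu_N$. Since $\tilde\gamma_N/\mu_N\to0$,
\begin{equation}\label{eq:strong}
\|\bar u_j-\tilde z_N\|^2\le\ip{x_0-\tilde z_N}{\bar u_j-\tilde z_N}+o(1)\bigl(1+\|\bar u_j-x^*\|\bigr).
\end{equation}
So $(\bar u_j)$ is bounded, and hence $\dist(0,M(\bar u_j))\to0$. Since $\mu_N/\eps_N\to0$, Lemma \ref{lem:cert}(ii) gives $H(\bar u_j)\to H^*$. All weak cluster points of $(\bar u_j)$ therefore lie in $S^*$, which implies $\limsup_j\ip{x_0-x^*}{\bar u_j-x^*}\le0$. Now \eqref{eq:strong} shows that $\bar u_j\to x^*$. By Lemma \ref{lem:feg},
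\[
\|u_j-\bar u_j\|\le\tfrac12\|u_{j-1}-\bar u_{j-1}\|+\tfrac12\|\bar u_j-\bar u_{j-1}\|,
\]
and thus $u_j\to x^*$.

(i) Let $r_N$ be the final residual in the computation of $u_j$. By Lemma \ref{lem:feg}, the vector $r_N+\mu_N(x_0-u_j)\in T_N(u_j)$ has norm $\cO(1/N)$. Write it as $v_j+\eps_N\xi_j$ with $v_j\in M(u_j)$ and $\xi_j\in\partial H(u_j)$. Then $\|v_j\|=\cO(N^{-\delta})$. The other two rates follow from Lemma \ref{lem:cert}(ii), because $\|u_j-x^*\|\to0$.

(ii) In the computation of $\hat u_j$ we have $\bar\zeta=J_{M/\mu_N}(u_j)$. The map $\mathrm{Id}-J_{M/\mu_N}$ is nonexpansive and vanishes on $S$, so $\|u_j-\bar\zeta\|\le d_S(u_j)$. Lemma \ref{lem:feg} gives
\begin{equation}\label{eq:polish}
\|\hat u_j-u_j\|\le\tfrac32d_S(u_j),\qquad\dist(0,M(\hat u_j))\le\|r_N\|+\mu_N\|\hat u_j-u_j\|\le\frac{8\,d_S(u_j)}{sN}.
\end{equation}
As $d_S(u_j)\le\|u_j-x^*\|\to0$, we obtain (ii) and $\hat u_j\to x^*$.

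(iii) In case (a), \eqref{eq:graph} follows from Proposition \ref{prop:suff}(ii) and Lemma \ref{lem:cert}(i). Then (i) gives $d_S(u_j)=\cO(N^{-\delta\theta})$. In case (b), \eqref{eq:p} and Young's inequality give \eqref{eq:graph} with $\tilde z_k=x^*$ and $\tilde\gamma_k=C\eps_k^{\rho/(\rho-1)}=o(1/k)$. Then (i) gives $d_S(u_j)=o(N^{-1/\rho})$.

In both cases $d_S(u_j)=o(N^{\delta-1})$. The claim follows from \eqref{eq:polish}, (i), and the Lipschitz continuity of $H$ on bounded sets.
\end{proof}

\begin{remark}
Condition (b) follows from the sharpness condition of \cite[Remark 3.10]{BCH}, with the same restriction on $\delta$. In that setting, Theorem \ref{thm:D} improves the inner rate $\cO(k^{-\delta})$ of \cite{BCHfast} to $o(k^{\delta-2})$ at no cost at the outer level.
\end{remark}

\begin{remark}
Without (a) or (b), the outer rate in (i) and the inner rate in (ii) are obtained at different points. At $\hat u_j$ we then only know that $H(\hat u_j)\to H^*$. For Bi-EG in infinite dimension with $\delta>\frac12$, we do not claim that $H(x_k)\to H^*$ under Assumption \ref{ass:move} alone. The threshold $\frac1{1+\theta}$ has been shown to be exact only for $\theta\le1$, and the continuous-time system of \cite{BCH} is not treated here.
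\end{remark}

\end{document}
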